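# The Price of Portfolio Ensembles with Sector Exposure Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder it is to compete with the best ensemble of a class of trading strategies than with its best single member. We treat arbitrary classes, in markets of $n$ stocks with no bounds on relative prices. Let $V_t$ be the minimax regret against the class over $t$ days. We prove that, up to logarithmic factors, the regret against all of its ensembles over $T\ge n$ days is at most $\sqrt{nT}\,\max_{t\le T/n}(1+V_t)/\sqrt t$. In particular, ensembling never raises a regret exponent $\beta$ above $\max\{\beta,1/2\}$. The bound extends to sector exposure regularization, which only lengthens the range of the maximum. We give matching lower bounds for every growth rate of $V_t$, under both weak and strong regularization.

## 1 Introduction

Online portfolio selection [Cover, 1991] offers many trading algorithms, and most of them have hyper-parameters. An investor can avoid choosing among them by learning an *ensemble*, which rebalances capital among all the candidates. Uziel and El-Yaniv [2016] apply this idea to sectors of the market. They run $d$ algorithms in each of $k$ sectors, penalize exposure to any one sector, and state a regret bound that is logarithmic in the horizon $T$.

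That analysis requires bounded gradients, and its bound is proportional to $kd$. It gives nothing for a large grid of hyper-parameters, for a continuum, or for a nonparametric family. These are the cases in which an ensemble is most needed, and they raise a basic question. If we can compete with the best *member* of a class, how well can we compete with its best *ensemble*?

We answer this question up to logarithmic factors, assuming nothing about the class or the market. The worst-case answer has a threshold at $\sqrt T$. Ensembling can raise logarithmic regret to order $\sqrt T$. For a class whose regret is already of order at least $\sqrt T$, ensembling leaves the exponent unchanged. We also find the worst-case dependence on the number of stocks and sectors.

### 1.1 Online Portfolio Selection

There are $n\ge2$ stocks, and $\Delta$ is the simplex of portfolios. We write $v(y)$ for coordinate $y$ of a vector $v$, $\mathbf e_y$ for a unit vector, and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise.

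On day $t$ the adversary reveals a *signal* $z_t$ from an arbitrary set $\mathcal Z$. The player then chooses $b_t\in\Delta$, and the adversary reveals a nonzero market vector $x_t\ge0$ of relative prices.

A *strategy* is a map $f:\mathcal Z\to\Delta$. We write $f_t=f(z_t)$, and $f(z,y)$ for the weight of stock $y$ in $f(z)$. Algorithms that use price history fit this model, since their recommendations can be included in the signal. For a nonempty class $\mathcal F$ of strategies, $\operatorname{conv}\mathcal F$ is the set of its finite convex combinations, which we call *ensembles*.

A *penalty* is a continuous convex function $r$ on $\Delta$, normalized so that $\min r=0$. The penalized wealth of the portfolios $b_1,\dots,b_T$ is
$$
\prod_{t=1}^T\langle b_t,x_t\rangle\, e^{-r(b_t)} .
$$
A player has *regret at most $R$* against a class $\mathcal U$ if, on every sequence, its penalized wealth is at least $e^{-R}$ times that of every $u\in\mathcal U$. The infimum of such $R$ over all players is the minimax regret $V_T^r(\mathcal U)$. We omit the superscript when $r=0$, and abbreviate $V_t=V_t(\mathcal F)$.

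We use four elementary facts.

- $V_t$ is nondecreasing, because days with $x_t=\mathbf 1$ change nothing.
- $V_{s+t}\le V_s+V_t$, because the player can restart.
- $V_t\le t\ln n$, by playing the uniform portfolio.
- Without a penalty, splitting the initial capital equally among $M$ algorithms gives regret at most $\ln M$ against them.

### 1.2 Sector Regularization

Let $g_1,\dots,g_k$ partition the stocks into sectors. The $\ell_\infty/\ell_1$ *sector penalty* with intensity $\lambda\ge0$ is
$$
r(b)=\lambda\Big(\max_{j}\sum_{y\in g_j}b(y)-\frac1k\Big). \tag{1}
$$
When each base algorithm trades within one sector, this is the regularizer of Uziel and El-Yaniv [2016], up to an additive constant.

Our upper bound covers more general penalties. For $1\le\Lambda\le N$, call $r$ *$(N,\Lambda)$-regular* if both of the following hold.

1. It has a minimizer $\pi$ with $\pi\ge\mathbf 1/N$.
2. For every stock $y$ there is $v\in\Delta$ with $1+r(v)\le\Lambda\, v(y)$.

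The zero penalty is $(n,1)$-regular. The sector penalty is regular with
$$
N=k\max_j|g_j|,\qquad \Lambda=\min\{1+\lambda,k\}.
$$
For the second condition, take $v=\mathbf e_y$, or put weight $1/k$ on $y$ and on one stock from each other sector. Sectors of equal size give $N=n$.

Throughout, $C$ denotes absolute constants and $\tilde O$ hides powers of $\ln(2NT)$.

### 1.3 Related Work and Contributions

Das and Banerjee [2011] introduced meta-algorithms that compete with ensembles of finitely many portfolio algorithms under bounded gradients. Johnson and Banerjee [2015] used the $\ell_\infty/\ell_1$ norm for diversification, and Uziel and El-Yaniv [2016] combined the two ideas. Without gradient bounds, Cover's algorithm applied to $d$ base algorithms has regret $O(d\ln T)$, and Soft-Bayes has regret $O(\sqrt{dT\ln d})$ [Orseau et al., 2017]. Both bounds are polynomial in $d$.

A threshold of the kind we prove is familiar in Hilbert spaces, where taking the convex hull preserves metric entropy exponents above $2$ [Carl et al., 1999]. For Lipschitz losses, one can use the invariance of sequential Rademacher complexity under convex hulls [Rakhlin et al., 2015]. Neither argument applies directly to the logarithmic loss, whose gradients are unbounded.

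The closest work on infinite classes under logarithmic loss is that of Jia et al. [2025a], which follows Bilodeau et al. [2020]. For binary outcomes and sequential square-root entropy of order $\varepsilon^{-p}$, they determine the regret when $p\le2$. For $p>2$ they place it between $T^{p/(p+2)}$ and $T^{(p-1)/p}$. So for a class with regret exponent $\beta>1/2$, passing to entropy and back returns the larger exponent $(3\beta-1)/(2\beta)$, even before any convex hull is taken.

Our main result, Theorem 1, states that for every class and every $(N,\Lambda)$-regular penalty,
$$
V_T^r(\operatorname{conv}\mathcal F)=\tilde O\Big(\sqrt{NT}\max_{t\le\lceil\Lambda^2T/N\rceil}\frac{1+V_t}{\sqrt t}\Big).
$$
Theorem 2 gives matching lower bounds. For $k$ sectors of equal even size and large $T$, the worst-case ensemble regret is as follows, up to logarithmic factors.

| Regret against $\mathcal F$ | Ensembles, $\lambda=O(1)$ | Ensembles, $\lambda\ge k$ |
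|---|---|---|
| $t^\beta$, with $0\le\beta\le\frac12$ | $\sqrt{nT}$ | $\sqrt{nT}$ |
| $t^\beta$, with $\frac12\le\beta<1$ | $n^{1-\beta}T^\beta$ | $k^{2\beta-1}n^{1-\beta}T^\beta$ |

Several of our tools come from earlier work.

- Lemma 1 combines the horse-race reduction of Cover and Ordentlich [1996], contextual Shtarkov sums [Shtarkov, 1987; Liu et al., 2024], and minimax duality [Abernethy et al., 2009].
- Lemma 3 uses a version of the gapped dimension of Jia et al. [2025a; 2025b], with the expert construction of Ben-David et al. [2009].
- Our supermartingales use the multiplicative factors of Prod [Cesa-Bianchi et al., 2007] and Soft-Bayes.

Two steps are new, to our knowledge. First, we chain with *nonnegative* increments, so that a small amount of smoothing pays for all unbounded gradients. Second, we control the last residual by a rejection sampler that calls a learner for $\mathcal F$ only about $\Lambda^2T/N$ times. This second step gives the sharp dependence on $n$ and $k$.

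## 2 The Ensemble Procedure

The procedure is defined by backward induction. For $S\in\mathbb R^n_+$ let
$$
\Gamma(S)=\min\{s\,e^{r(b)}:\ s\ge0,\ b\in\Delta,\ S\le sb\}.
$$
For a bounded function $W:\operatorname{conv}\mathcal F\to[0,\infty)$, put $W^{z,y}(u)=W(u)\,u(z,y)\,e^{-r(u(z))}$ and define
$$
\Phi_T(W)=\sup_uW(u),\qquad
\Phi_{t-1}(W)=\sup_{z}\Gamma\big(\Phi_t(W^{z,1}),\dots,\Phi_t(W^{z,n})\big).
$$

> **Algorithm 1: Ensemble procedure**
>
> Input: $\mathcal F$, $r$, $T$. Initialize $W_0\equiv1$.
>
> For $t=1,\dots,T$:
> 1. **Receive** $z_t$ and set $S(y)=\Phi_t(W_{t-1}^{z_t,y})$ for each stock $y$.
> 2. **Play** a portfolio $b_t$ that attains the minimum in $\Gamma(S)$.
> 3. **Receive** $x_t$ and **update** $W_t=\sum_yx_t(y)\,W_{t-1}^{z_t,y}$.

Here $W_t(u)$ is the penalized wealth of ensemble $u$ after $t$ days. The procedure holds stocks directly, so $b_t$ need not be a combination of the day's recommendations.

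### 2.1 Regret Analysis

Fix an $(N,\Lambda)$-regular penalty. We first reduce the regret to a quantity that is linear in the comparator.

A *scenario* is a random sequence of stocks $Y_1,\dots,Y_T$, together with signals $z_t$ that are functions of $Y_1,\dots,Y_{t-1}$. Any function of $Y_1,\dots,Y_{t-1}$ is called *predictable* on day $t$. Let $\mu_t$ be the conditional law of $Y_t$ given the past. For $\gamma>0$, define the predictable vectors
$$
p_t\in\arg\max_{p\in\Delta}\Big\{\sum_y\mu_t(y)\ln(p(y)+\gamma)-r(p)\Big\},\qquad
c_t=p_t+\gamma\mathbf 1,\qquad
\nu_t(y)=\frac{\mu_t(y)}{c_t(y)} .
$$

**Lemma 1.** *Let $\alpha,\gamma>0$. In every scenario, $\nu_t\le\Lambda\mathbf 1$. The regret of Algorithm 1 against $\operatorname{conv}\mathcal F$ is at most*
$$
(\alpha+2N\gamma)T+\sup_{\text{scenarios}}\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\left[\frac{f_t(Y_t)}{(1+\alpha)(c_t(Y_t)+\gamma)}-\langle f_t,\nu_t\rangle\right]. \tag{2}
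$$

*Proof.* The function $\Gamma$ is monotone and positively homogeneous. It is also subadditive: if $S\le sb$ and $S'\le s'b'$, use the portfolio $(sb+s'b')/(s+s')$ and the convexity of $e^r$. By induction, each $\Phi_t$ has the same three properties. Hence
$$
\Phi_t(W_t)\le\langle x_t,S\rangle\le\Phi_{t-1}(W_{t-1})\,\langle b_t,x_t\rangle\, e^{-r(b_t)} ,
$$
and the regret is at most $\ln\Phi_0(1)$.

Let $\phi(\mu)=\sup_{b}\{\sum_y\mu(y)\ln b(y)-r(b)\}$, where $b$ ranges over strictly positive portfolios. For $S\ne0$, the minimax theorem gives
$$
\ln\Gamma(S)=\inf_{b}\max_{y:S(y)>0}\Big\{\ln\frac{S(y)}{b(y)}+r(b)\Big\}
=\max_\mu\Big\{\sum_y\mu(y)\ln S(y)-\phi(\mu)\Big\},
$$
where $\mu$ ranges over distributions on the support of $S$. Unroll the recursion, choosing nearly optimal signals and optimal distributions $\mu$. This yields
$$
\ln\Phi_0(1)\le\sup_{\text{scenarios}}\mathbb E\sup_{u\in\operatorname{conv}\mathcal F}\sum_t\big[\ln u_t(Y_t)-r(u_t)-\phi(\mu_t)\big]. \tag{3}
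$$

First-order optimality of $p_t$ gives $\langle v-p_t,\nu_t\rangle\le r(v)-r(p_t)$ for every $v\in\Delta$. Since $\langle p_t,\nu_t\rangle\le1$,
$$
\langle v,\nu_t\rangle\le1+r(v)-r(p_t). \tag{4}
$$
Taking $v$ from the second regularity condition shows that $\nu_t(y)\le\Lambda$.

Now bound $\phi(\mu_t)$ from below using the portfolio $\hat b_t=(p_t+2N\gamma\pi)/(1+2N\gamma)$. It satisfies $r(\hat b_t)\le r(p_t)$ and $\hat b_t\ge(c_t+\gamma\mathbf 1)/(1+2N\gamma)$. By (4) and $\ln s\le s-1$,
$$
\ln\frac{u_t(Y_t)}{\hat b_t(Y_t)}+r(\hat b_t)-r(u_t)\le\alpha+2N\gamma+\frac{u_t(Y_t)}{(1+\alpha)(c_t(Y_t)+\gamma)}-\langle u_t,\nu_t\rangle .
$$
Substitute this into (3), using $\mathbb E\sum_y\mu_t(y)\ln\hat b_t(y)=\mathbb E\ln\hat b_t(Y_t)$. The resulting expression is affine in $u$, so its supremum over $\operatorname{conv}\mathcal F$ equals its supremum over $\mathcal F$. ∎

The next estimate is standard, and we include a short proof.

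**Lemma 2.** *Let $0\le a<a'\le1$. The total variation distance between $\ell$ independent Bernoulli$(a)$ trials and $\ell$ independent Bernoulli$(a')$ trials is at least*
$$
\tfrac18\min\big\{1,\ \ell(a'-a),\ (a'-a)\sqrt{\ell/a'}\big\}.
$$

*Proof.* Let $\psi$ be the projection of $\mathbb R$ onto the interval
$$
\big[(\ell-1)a-2\sqrt{\ell a'},\ (\ell-1)a'+2\sqrt{\ell a'}+1\big].
$$
For $\theta\in[a,a']$ and $B\sim\mathrm{Bin}(\ell-1,\theta)$, Chebyshev's inequality gives
$$
\frac{d}{d\theta}\mathbb E\,\psi(\mathrm{Bin}(\ell,\theta))=\ell\,\mathbb E[\psi(B+1)-\psi(B)]\ge\tfrac34\ell .
$$
So the means of $\psi$ under the two laws differ by at least $\frac34\ell(a'-a)$. Divide by the length of the interval, which is at most $6\max\{\ell(a'-a),1,\sqrt{\ell a'}\}$. ∎

From now on, set
$$
\tau=\lceil\Lambda^2T/N\rceil,\qquad
K=\max\Big\{1,\ \max_{t\le\tau}\frac{V_t}{\sqrt t}\Big\},\qquad
\alpha=\frac{100K}{\sqrt\tau},\qquad L=\ln(2NT).
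$$
Subadditivity gives
$$
V_t\le K\sqrt t\quad(t\le\tau),\qquad\qquad V_t\le\alpha t/50\quad(t\ge\tau). \tag{5}
$$

A *tracker* is a rule that maps $z_1,\dots,z_t$ to a vector $h_t\in[0,1]^n$, for each $t\le T$. Small regret against $\mathcal F$ forces the existence of a small set of trackers that approximate $\mathcal F$ from below.

**Lemma 3.** *Let $\alpha\le\varepsilon\le1$. There is a set of at most $\exp(CLK^2/\varepsilon^2)$ trackers with the following property. For every $f\in\mathcal F$ and every $z_1,\dots,z_T$, one of them satisfies, for all $t$ and $y$,*
$$
0\le f_t(y)-h_t(y)\le2\max\big\{\alpha,\ \varepsilon\sqrt{f_t(y)}\big\}.
$$

*Proof.* Let $\xi=\alpha/100$, and let $\bar f(z,y)$ be $f(z,y)$ rounded down to a multiple of $\xi$. Call two grid values $a<a'$ *separated* if $a'-a\ge\max\{\alpha,\varepsilon\sqrt{a'}\}$.

Consider complete binary trees whose internal nodes carry labels $(z,y,a,a')$, with $a<a'$ separated. A strategy follows the left edge of a node if $\bar f(z,y)=a$, and the right edge if $\bar f(z,y)=a'$. The *dimension* of a nonempty subclass is the largest depth of such a tree in which every root-to-leaf path is followed by a member of the subclass.

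*Step 1: the dimension of $\mathcal F$ is at most $900K^2/\varepsilon^2$.* Take such a tree of depth $D\ge1$. Put $\delta=\max\{\alpha,\varepsilon^2\}$ and $\ell=\lceil\varepsilon^2/\delta^2\rceil$. Since $\delta\le\varepsilon$, we have $\ell\le2\varepsilon^2/\delta^2$, and hence $\ell\delta\le2$.

Separated values satisfy $a'-a\ge\delta$, because $a'-a\ge\varepsilon\sqrt{a'-a}$. By Lemma 2, their $\ell$-fold Bernoulli laws are at total variation distance at least
$$
\tfrac18\min\{1,\ell\delta,\varepsilon\sqrt\ell\}\ge\frac{\varepsilon^2}{8\delta}\ge\frac{\ell\delta}{16}.
$$

At a node $(z,y,a,a')$, the adversary shows $z$ for $\ell$ days. Each day it uses the market vector $\mathbf e_y$ or $\mathbf 1-\mathbf e_y$. If the resulting sequence $s$ uses $\mathbf e_y$ on $i$ days, a strategy with $\bar f(z,y)=a$ multiplies its wealth by at least
$$
P_a(s)=a^i\,(1-a-\xi)_+^{\ell-i}.
$$
The measure $P_a$ lies below the Bernoulli$(a)$ product law and has mass at least $1-\ell\xi$. Therefore
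$$
\sum_s\max\{P_a(s),P_{a'}(s)\}\ge1+\frac{\ell\delta}{16}-2\ell\xi\ge1+\frac{\ell\delta}{24}\ge e^{\ell\delta/30}.
$$
The adversary then moves along the edge that attains the maximum.

The game lasts $t=D\ell$ days. Summed over all $2^t$ market sequences, the best wealth in $\mathcal F$ is at least $e^{t\delta/30}$, while any player's wealth sums to $1$. Thus $V_t\ge t\delta/30$. By (5), $t<\tau$ and $t\le900K^2/\delta^2$. Hence $D=t/\ell\le900K^2/\varepsilon^2$.

*Step 2: the trackers.* A tracker is specified by a list of at most $900K^2/\varepsilon^2$ *corrections* $(t,y,a)$, with distinct pairs $(t,y)$ and grid values $a$. It maintains a subclass $\mathcal F'$, initially $\mathcal F$, and processes the pairs $(t,y)$ in lexicographic order.

Call a value $a$ *full* if $\{f\in\mathcal F':\bar f(z_t,y)=a\}$ is nonempty and has the same dimension as $\mathcal F'$. No two full values are separated, since their trees could be joined into a deeper one. If the list contains a correction $(t,y,a)$, the tracker outputs $a$ and restricts $\mathcal F'$ to the strategies with $\bar f(z_t,y)=a$. Otherwise it outputs the smallest full value, or $0$ if there is none.

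To track $f$, insert a correction exactly when $\bar f(z_t,y)$ is not full. Then $f$ stays in $\mathcal F'$, and each correction lowers the dimension, so the list has the allowed length. Every output is at most $\bar f(z_t,y)$ and is not separated from it. Adding the rounding error gives the stated inequality.

Finally, $1/\xi\le\sqrt\tau$ and $\tau\le NT+1$, so there are at most $e^{CL}$ possible corrections. This gives the bound on the number of trackers. ∎

Trackers leave an error of order $\alpha$ in each of $n$ coordinates, which is too large to ignore. The next lemma treats these coordinates jointly.

**Lemma 4.** *Fix a scenario, numbers $\gamma,\eta>0$, and predictable vectors $q_t\in[0,1]^n$. Call stock $y$ light on day $t$ if $\eta q_t(y)\le c_t(y)$, and heavy otherwise. There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ for which the following holds almost surely.*

*Let $f\in\mathcal F$ satisfy $f_t\ge q_t$ for all $t$ along the realized path. Let $\rho_t$ equal $f_t-q_t$ on light stocks and $0$ on heavy stocks. Then*
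$$
\sum_t\left[\frac1\eta\ln\Big(1+\frac{\eta\rho_t(Y_t)}{c_t(Y_t)}\Big)-\langle\rho_t,\nu_t\rangle\right]
\le\frac{\ln Z+2K\sqrt\tau}{\eta}+\frac{\alpha}{50}\sum_t\Big(\Lambda+\frac{f_t(Y_t)}{c_t(Y_t)}\Big).
$$

*Proof.* Take a player with unpenalized regret at most $2K\sqrt\tau$ against $\mathcal F$ over $\tau$ days, and restart it every $\tau$ days. Call the result $Q$. Over any number $\sigma$ of days, its regret is at most $2K\sqrt\tau+\alpha\sigma/50$.

We construct a sampler that outputs one stock per day. It uses its earlier outputs in place of $Y_1,\dots,Y_{t-1}$ to compute all predictable quantities. Dropping the day index, define
$$
(s(y),w(y))=
\begin{cases}
\big(\mu(y)-\eta\nu(y)q(y),\ \eta\nu(y)\big)&\text{if } y\text{ is light},\\
\big(\mu(y),\ 0\big)&\text{if } y\text{ is heavy}.
\end{cases}
$$
Then $s(y)\ge0$ and $0\le w(y)\le\eta\Lambda$. Put $A=\eta\Lambda+\sum_ys(y)$. The sampler repeats the following trial until it produces an output.

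- For each $y$, with probability $s(y)/A$, output $y$.
- With the remaining probability $\eta\Lambda/A$, make a *query*: draw a stock $y$ from a source, and output it with probability $w(y)/(\eta\Lambda)$.

We compare two sources. The first is $f(z_t)$. The second is the portfolio that $Q$ plays on signal $z_t$, where each earlier query counts as a day for $Q$, and a query that drew $y$ has market vector $\mathbf e_y$.

Let $P_f$ and $P_Q$ be the resulting sub-probability measures on finite transcripts of all $T$ days. Only the source probabilities differ between them. So the regret bound of $Q$ gives, for a transcript $\omega$ with $\sigma$ queries,
$$
P_Q(\omega)\ge e^{-2K\sqrt\tau-\alpha\sigma/50}\,P_f(\omega).
$$
Sum over the transcripts with outputs $Y=(Y_1,\dots,Y_T)$ and apply Jensen's inequality:
$$
\ln P_Q(Y)\ge\ln P_f(Y)-2K\sqrt\tau-\frac{\alpha}{50}\,\mathbb E_f[\sigma\mid Y]. \tag{6}
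$$

Under $P_f$, later days depend on earlier days only through their outputs. We may therefore compute the terms of (6) one day at a time along the realized path. A single trial outputs $y$ with probability $I(y)/A$, where
$$
I(y)=s(y)+w(y)f(y)=\mu(y)\Big(1+\frac{\eta\rho(y)}{c(y)}\Big),\qquad
|I|:=\sum_yI(y)=1+\eta\langle\rho,\nu\rangle\ge1 .
$$
The day's output thus has law $I/|I|$.

The number of failed trials is geometric and independent of the output. Its mean is $(A-|I|)/|I|\le\eta\Lambda$. Given output $y$, the successful trial is a query with probability $w(y)f(y)/I(y)\le\eta f(y)/c(y)$. Hence
$$
\mathbb E_f[\sigma\mid Y]\le\eta\sum_t\Big(\Lambda+\frac{f_t(Y_t)}{c_t(Y_t)}\Big),\qquad
\frac{P_f(Y)}{\prod_t\mu_t(Y_t)}=\prod_t\frac{1+\eta\rho_t(Y_t)/c_t(Y_t)}{1+\eta\langle\rho_t,\nu_t\rangle}.
$$
Set $Z=P_Q(Y)/\prod_t\mu_t(Y_t)$. It does not depend on $f$, and $\mathbb EZ\le1$. The claim follows from (6) and the inequality $\ln(1+\eta\langle\rho_t,\nu_t\rangle)\le\eta\langle\rho_t,\nu_t\rangle$. ∎

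**Theorem 1.** *For every class $\mathcal F$, every $(N,\Lambda)$-regular penalty $r$ and every horizon $T$,*
$$
V_T^r(\operatorname{conv}\mathcal F)\le C\,\ln^{3/2}(2NT)\,\sqrt{NT}\,
\max\Big\{1,\ \max_{t\le\lceil\Lambda^2T/N\rceil}\frac{V_t(\mathcal F)}{\sqrt t}\Big\}.
$$

*Proof.* The definition of $\tau$ gives
$$
\alpha\Lambda T\le100K\sqrt{NT}. \tag{7}
$$
If $\alpha>1/2$, always playing $\pi$ has regret at most $T\ln N\le2\alpha T\ln N$, which suffices. Assume that $\alpha\le1/2$. Fix $\gamma>0$ and a scenario. We bound the expectation in (2).

*Scales.* Put $\varepsilon_j=2^{-j}$. Let $J$ be the largest integer with $\varepsilon_J\ge\alpha$, and $j_0$ the largest with $\varepsilon_{j_0}^2\ge\alpha$. Then $0\le j_0\le J$ and $1\le J\le CL$. Set
$$
\eta_j=\frac{\gamma}{32J\varepsilon_j^2},\qquad\eta=\frac{\gamma}{32\alpha}.
$$
For $1\le j\le J$, take the set of trackers that Lemma 3 provides at scale $\varepsilon_j$. A *$j$-chain* is a tuple $(h^1,\dots,h^j)$ with one tracker from each of the first $j$ sets. The logarithm $H_j$ of the number of $j$-chains satisfies $H_j\le CLK^2/\varepsilon_j^2$, with $H_0=0$.

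Given a chain, let $m_t^0=0$ and $m_t^j=\max_{i\le j}h^i_t$, coordinatewise. Define light and heavy stocks as in Lemma 4, with $q_t=m_t^{j_0}$. Define nonnegative increments
$$
g_t^j(y)=
\begin{cases}
m_t^j(y)-m_t^{j-1}(y)&\text{if } j\le j_0\text{ or }y\text{ is heavy},\\
0&\text{otherwise}.
\end{cases}
$$
Each $j$-chain determines a predictable sequence $g^j_t$.

*Supermartingales.* For each $j$-chain, the variable
$$
Z^j=\prod_t\Big(1+\frac{\eta_jg_t^j(Y_t)}{c_t(Y_t)}\Big)e^{-\eta_j\langle g_t^j,\nu_t\rangle}
$$
has expectation at most $1$. Indeed, the first factor on day $t$ has conditional mean $1+\eta_j\langle g^j_t,\nu_t\rangle$. Each $j_0$-chain also has a variable $Z$ from Lemma 4. Taking maxima over chains and using Jensen's inequality,
$$
\mathbb E\max\ln Z^j\le H_j,\qquad\mathbb E\max\ln Z\le H_{j_0}. \tag{8}
$$

*A pointwise inequality.* Fix a realized path and $f\in\mathcal F$. Choose the chain that tracks $f$ at every scale, and let $\rho_t$ be as in Lemma 4. Then
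$$
\rho_t+\sum_jg_t^j\le f_t. \tag{9}
$$
Fix a day and a stock, and write $f,c,m^j,g^j,\rho$ for the corresponding numbers. We claim that
$$
\frac1\eta\ln\Big(1+\frac{\eta\rho}{c}\Big)+\sum_{j=1}^J\frac1{\eta_j}\ln\Big(1+\frac{\eta_jg^j}{c}\Big)\ge\frac fc\Big(1-\frac{\gamma}{2c}\Big). \tag{10}
$$
For $0\le j\le J$ we have
$$
0\le f-m^j\le\min\big\{f,\ 2\max\{\alpha,\varepsilon_j\sqrt f\}\big\}.
$$
If $j\le j_0$, then $\alpha\le\varepsilon_j^2$, and this implies $(f-m^j)^2\le4\varepsilon_j^2f$. Consequently $(g^j)^2\le16\varepsilon_j^2f$ for $j\le j_0$, and $\rho^2\le16\alpha f$. We use $\ln(1+s)\ge s-s^2/2$ for $s\ge0$ and consider two cases.

If the stock is light, then $\rho+\sum_{j\le j_0}g^j=f$. The left side of (10) is at least
$$
\frac fc-\frac{8f}{c^2}\Big(\alpha\eta+\sum_j\eta_j\varepsilon_j^2\Big)\ge\frac fc-\frac{\gamma f}{2c^2}.
$$

If the stock is heavy, let $j_1$ be the first index in $[j_0,J]$ with $\varepsilon_{j_1}\sqrt f\le\alpha$. If there is none, let $j_1=J$. In either case $f-m^{j_1}\le4\alpha$, and $(g^j)^2\le16\varepsilon_j^2f$ for all $j\le j_1$. Discard the terms with $j>j_1$, which are nonnegative. The left side of (10) is then at least
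$$
\frac{f-4\alpha}{c}-\frac{\gamma f}{4c^2}.
$$
Heaviness gives $c<\eta m^{j_0}\le\eta f$. So $4\alpha/c\le4\alpha\eta f/c^2=\gamma f/(8c^2)$, and (10) follows.

*Conclusion.* Since $c\ge\gamma$,
$$
\frac1c\Big(1-\frac\gamma{2c}-\frac\alpha{50}\Big)\ge\frac1c\Big(1-\frac\gamma{2c}\Big)\Big(1-\frac\alpha{25}\Big)\ge\frac1{(1+\alpha)(c+\gamma)}. \tag{11}
$$
Apply (10) at $Y_t$ and sum over the days. By (9), (11) and Lemma 4, the sum over $t$ in (2) is at most
$$
\sum_j\frac{\ln Z^j}{\eta_j}+\frac{\ln Z+2K\sqrt\tau}{\eta}+\frac{\alpha\Lambda T}{50},
$$
where the variables belong to the chain that tracks $f$. By (8), the expected supremum over $f$ is at most
$$
\sum_j\frac{H_j}{\eta_j}+\frac{H_{j_0}+2K\sqrt\tau}{\eta}+\frac{\alpha\Lambda T}{50}
\le\frac{CK^2L^3}{\gamma}+\frac{\alpha\Lambda T}{50}.
$$
Here we used $J\le CL$, $\alpha H_{j_0}\le CLK^2$ and $\alpha K\sqrt\tau=100K^2$. Lemma 1 and (7) now bound the regret by
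$$
2N\gamma T+\frac{CK^2L^3}{\gamma}+CK\sqrt{NT}.
$$
Choosing $\gamma=KL^{3/2}/\sqrt{NT}$ completes the proof. ∎

The proof uses the penalty one day at a time. It therefore also applies when the penalty depends on the signal, provided that $N$ and $\Lambda$ are common to all signals.

**Corollary 1.** *Fix $n$, and let $\beta(\mathcal U)=\limsup_{T\to\infty}\ln(1+V_T(\mathcal U))/\ln T$. Every class satisfies*
$$
\beta(\mathcal F)\le\beta(\operatorname{conv}\mathcal F)\le\max\{\beta(\mathcal F),1/2\}.
$$

*Proof.* The first inequality holds because $\mathcal F\subseteq\operatorname{conv}\mathcal F$. The second is Theorem 1 with $r=0$. ∎

**Corollary 2.** *Let $\mathcal F=\{f_\theta:\theta\in[0,1]^m\}$, where $\|f_\theta(z)-f_{\theta'}(z)\|_\infty\le G\|\theta-\theta'\|_\infty$ for all $z$. For every $(N,\Lambda)$-regular penalty,*
$$
V_T^r(\operatorname{conv}\mathcal F)=\tilde O\big(\sqrt{NTm\ln(2+G)}\big).
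$$

*Proof.* For horizon $t$, take a grid of at most $(2+Gnt)^m$ parameters with spacing at most $1/(Gnt)$. Split the capital among the strategies $(f_\theta+\mathbf 1/(nt))/(1+1/t)$, for $\theta$ on the grid. This gives $V_t\le1+m\ln(2+Gnt)$. Also $V_t\le t\ln n$. Bound $V_t$ by the geometric mean of these two quantities and apply Theorem 1. ∎

Corollary 2 competes with every ensemble over a continuum of hyper-parameters, including ensembles with arbitrarily many members.

## 3 Extremal Examples

We now show that Theorem 1 is tight. As in the construction of Uziel and El-Yaniv [2016], we run copies of one family of algorithms on disjoint groups of stocks.

Let the $n$ stocks form $k$ sectors of equal even size, and let $r$ be the penalty (1). The case $k=1$ is the unpenalized game. Call $\kappa$ *admissible* if $\kappa=1$, or if $\lambda\ge k$ and $\kappa=k/k'$ for an integer $1\le k'\le k$.

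**Lemma 5.** *Let $\kappa$ be admissible, let $0<a\le1/\kappa$, and let $D\ge1$ be an integer. There is a class $\mathcal F$ such that*
$$
V_t(\mathcal F)\le\ln n+\min\{at,\ D\ln(t+1)\}\qquad\text{for all }t,
$$
*and*
$$
V_T^r(\operatorname{conv}\mathcal F)\ge\tfrac1{10}\sqrt{nTaD}\qquad\text{whenever }D/a\le\kappa^2T/n.
$$

*Proof.* Declare $k'=k/\kappa$ sectors *active*. Divide their stocks into $P=n/(2\kappa)$ pairs, each within one sector. Each pair has a *common* stock and a *rare* stock. Signals are positive integers.

For each pair $i$ and each set $S$ of at most $D$ signals, define a strategy $f_{i,S}$. It invests $1/\kappa$ in pair $i$. Of this, the amount $a$ goes to the rare stock if $z\in S$, and the rest goes to the common stock. It also invests $1/k$ in one fixed stock of each inactive sector.

*Single strategies.* Add weight $a$ on the rare stock to $f_{i,\emptyset}$, and normalize. The resulting portfolio is at least $f_{i,S}(z)/(1+a)$ for all $S$ and $z$. Splitting the capital over $i$ gives $V_t\le\ln n+at$.

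Alternatively, the behavior of $f_{i,S}$ over $t$ days is determined online by $i$ and by the days on which members of $S$ first appear. There are at most $n(t+1)^D$ choices, which gives the other bound.

*Ensembles.* Let $M_0=\kappa\sqrt{aDT/n}$. The hypotheses give $D\le M_0$ and $D\le T$. Also $M_0^2\le DT$, so $M_0\le T$. Put
$$
M=\lceil M_0\rceil,\qquad\ell=\lfloor T/M\rfloor,\qquad\theta=\kappa aD/M\le1 .
$$
Choose any sets $U_1,\dots,U_P\subseteq\{1,\dots,M\}$. Average $f_{i,S}$ over a uniform pair $i$, with $S$ the intersection of $U_i$ and a uniform $D$-subset of $\{1,\dots,M\}$.

The resulting ensemble has exposure $1/k$ in every sector, so its penalty is zero. It gives each active pair weight $1/(\kappa P)$. The rare stock's share of pair $i$ is $\theta$ if $z\in U_i$, and $0$ otherwise.

The adversary plays $M$ blocks of $\ell$ days and shows signal $z$ in block $z$. Each day's market vector is $\mathbf e_y$ for an active stock $y$. On leftover days the market vector is $\mathbf 1$, which cannot help the player.

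Every portfolio satisfies
$$
e^{-r(b)}\sum_{y\text{ active}}b(y)\le1/\kappa .
$$
This is clear for $\kappa=1$. If $\lambda\ge k$ and the largest exposure is $v\ge1/k$, the left side is at most $k'v\,e^{-(kv-1)}\le k'/k$. Summed over all market sequences, the player's penalized wealth is thus at most $\kappa^{-M\ell}$.

The ensembles above choose between the shares $0$ and $\theta$ separately for each block and pair. Suppose that pair $i$ is selected on $T_i$ days of a block. Summing the larger of the two likelihoods over the outcomes within that pair gives $2-(1-\theta)^{T_i}$. So the best ensemble's wealth, summed over all market sequences, is at least $\kappa^{-M\ell}\Sigma^M$, where
$$
\Sigma=\mathbb E\prod_{i=1}^P\big(2-(1-\theta)^{T_i}\big)
$$
and $(T_1,\dots,T_P)$ is multinomial with $\ell$ trials and equal probabilities. By Jensen's inequality and $\ln(1+s)\ge s\ln2$ on $[0,1]$,
$$
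\ln\Sigma\ge P\ln2\,\big(1-(1-\theta/P)^\ell\big)\ge\tfrac25\min\{P,\theta\ell\}.
$$
Some market sequence therefore forces regret at least $\frac25\min\{MP,\ \theta M\ell\}$. Finally,
$$
MP\ge\tfrac12\sqrt{nTaD},\qquad\theta M\ell\ge\theta T/2\ge\tfrac14\sqrt{nTaD}. \qquad ∎
$$

Taking $\kappa=a=D=1$ gives one fixed class with $V_t\le\ln n+\ln(t+1)$ whose ensembles force regret $\sqrt{nT}/10$ for every $T\ge n$. So the constant $1/2$ in Corollary 1 cannot be lowered. Other parameters cover every growth rate.

**Theorem 2.** *Let $\varphi$ be nondecreasing on the positive integers, with $\varphi(1)=1$ and $\varphi(t)/t$ nonincreasing. Let $\Lambda_0=k$ if $\lambda\ge k$, and $\Lambda_0=1$ otherwise. For every $T\ge4n$ there is a class $\mathcal F$ with $V_t(\mathcal F)\le\varphi(t)\ln(3nt)$ for all $t$, and*
$$
V_T^r(\operatorname{conv}\mathcal F)\ge\frac1{30}\min\Big\{T,\ \sqrt{nT}\max_{t\le\Lambda_0^2T/n}\frac{\varphi(t)}{\sqrt t}\Big\}.
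$$

*Proof.* Let $t_0$ attain the maximum, and let $\kappa$ be the smallest admissible value with $t_0\le\kappa^2T/n$. Consecutive admissible values differ by a factor of at most $2$. So either $\kappa=1$ or $t_0>\kappa^2T/(4n)\ge\kappa^2$.

Set $a=\min\{\varphi(t_0)/t_0,\ 1/\kappa\}$ and $D=\lfloor at_0\rfloor$. Then $at_0\ge1$, so $at_0/2\le D\le at_0$. Take the class from Lemma 5. For $t\le t_0$ we have $at\le\varphi(t)$, and for $t\ge t_0$ we have $D\le\varphi(t)$. This proves the bound on $V_t$.

The ensemble regret is at least $\frac a{10}\sqrt{nTt_0/2}$. If $a=\varphi(t_0)/t_0$, this gives the second term of the minimum. Otherwise $\kappa>1$ and $a=1/\kappa$, so the regret is at least $T/(10\sqrt8)\ge T/30$. ∎

Compare this with Theorem 1 and the trivial bound $T\ln n$. The upper and lower bounds agree up to logarithmic factors when $\lambda=O(1)$, when $\lambda\ge k$, and for every $\lambda$ when $\varphi(t)/\sqrt t$ is nonincreasing. Taking $\varphi(t)=t^\beta$ gives the table in Section 1.3.

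## 4 Conclusions

We determined, up to logarithmic factors, how large the regret against ensembles can be in terms of the regret against single strategies. For classes with regret at most of order $\sqrt t$, the worst-case price is $\sqrt{nT}$, however strong the sector penalty. For harder classes, ensembling preserves the exponent of $T$, and a strong penalty can cost a further factor $k^{2\beta-1}$.

Several questions remain. For $1\ll\lambda<k$ and regret growing faster than $\sqrt t$, our bounds can differ by a factor of order at most $1+\lambda$, in addition to logarithms. We have not determined the logarithmic factors. Algorithm 1 needs the horizon and is not computationally efficient, so it would be valuable to attain Theorem 1 using only calls to a learner for the base class. Finally, our model is long-only and has no transaction costs.
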